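# On the Feasible Sets of Strongly Quasiconvex Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine which closed convex sets are feasible sets of real-valued strongly quasiconvex constraints. Such a set must be compact, and the answer depends on an integral of the squared diameters of its caps, viewed as a function of the direction. A description by such constraints exists exactly when this function is bounded, and a continuous one exists exactly when it is finite and continuous. We also compute the best modulus of continuity of a description, up to absolute constants. As an application, we construct a Hölder continuous strongly quasiconvex constraint whose strong subdifferentials with positive parameters are all empty at almost every boundary point of its feasible set.

## 1 Introduction

Every nonempty closed convex set is a sublevel set of a finite quasiconvex function, for instance of its distance function. Quasiconvexity of the constraints therefore says nothing about a feasible set beyond its convexity. Polyak's strongly quasiconvex functions [14] form a much smaller class, with good existence and algorithmic properties (see [4, 10]). They may nevertheless be nonconvex and discontinuous, and it is not clear what they impose on the sets they describe.

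Recently, Lara and Ramos [11] used the strong subdifferential of Kabgani and Lara [7] to obtain Fritz John and Karush-Kuhn-Tucker (KKT) conditions for the problem

$$\text{minimize } f(x)\quad\text{subject to}\quad x\in\Omega:=\{x\in\mathbb R^n: g_j(x)\le 0,\ j\in I\},\tag{P}$$

where $I$ is finite, with emphasis on strongly quasiconvex $g_j$. In their setting $\Omega$ is closed and convex, and the constraints need not be continuous. This suggests two questions. *Which sets $\Omega$ occur when the $g_j$ are finite and strongly quasiconvex? Which normals of such a set can be strong subgradients?*

The results we know of concern regular functions. Vial [17] showed that sublevel sets of Lipschitz strongly quasiconvex functions are strongly convex (see also [4, Section 3.2]). Weber and Reissig [18] characterized strong convexity of sets given by $C^{1,1}$ inequalities. Long and Nam [12] study norms and distances to strongly convex sets, and the first-order characterizations in [5, 13] decide whether a given function is strongly quasiconvex. To our knowledge, no criterion on the set is available below Lipschitz regularity.

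In this paper we answer both questions. Let $\Omega$ be compact and convex with diameter $D>0$. Let $d_u(r)$ be the diameter of its cap of depth $r$ in the unit direction $u$, and put

$$J(u):=\int_0^D\frac{d_u(r)^2}{r}\,dr .$$

Theorem 1 gives the following equivalences.

| $\Omega$ is described by strongly quasiconvex constraints that are | if and only if |
|---|---|
| real-valued | $J$ is bounded |
| continuous | $J$ is finite and continuous |
| locally $\alpha$-Hölder, $0<\alpha\le1$ | $\Omega$ is uniformly convex of power type $2/\alpha$ |

The case $\alpha=1$ is essentially Vial's. All three lines follow from one dimension-free, two-sided estimate for the best modulus of continuity (Theorem 2).

The criterion shows that a flat boundary point of the form $x_2=\exp(-|x_1|^{-p})$ is possible exactly when $p<2$. It also shows that some feasible sets can be described only by discontinuous constraints, so the generality of [11] does cover additional sets. The second question is answered in Proposition 6. Theorem 3 then shows that the nonemptiness of the strong subdifferential recorded in [11, property (P3)] fails, even for finite Hölder continuous functions.

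Section 2 fixes the notation, and Section 3 studies $J$. Section 4 contains the main theorems and examples. Section 5 gives their consequences for (P), and Section 6 lists some remaining questions.

## 2 Preliminaries

### 2.1 Basic tools of convex geometry

We write $\mathbb B$ and $\mathbb S$ for the closed unit ball and the unit sphere of the Euclidean space $\mathbb R^n$. We set $a^+:=\max\{a,0\}$ and $[g\le t]:=\{x:g(x)\le t\}$. The normal cone to a convex set $\Omega$ at $\bar x$ is $N(\Omega,\bar x)$. A *convex body* is a compact convex set with nonempty interior.

A convex set $\Omega$ is *uniformly convex of power type $p$* if, for some $c>0$,

$$\tfrac12(x+y)+c\|x-y\|^p\,\mathbb B\subset\Omega,\qquad\forall\,x,y\in\Omega .$$

For closed sets, $p=2$ means that $\Omega$ is *strongly convex*, that is, an intersection of balls of a common radius [1, 17].

The *length measure* $\nu$ of a planar convex body assigns to a Borel set $Z\subset\mathbb S$ the length of the set of boundary points having an outer normal in $Z$. By Minkowski's existence theorem, every finite even Borel measure on the circle that is not concentrated on two antipodal points is the length measure of a convex body [16, Sections 4.2 and 8.2]. We denote by $\nu_u(t)$ the measure of the closed arc of directions at angle at most $t$ from $u$.

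### 2.2 Generalized convexity

A function $g:\mathbb R^n\to\mathbb R\cup\{+\infty\}$ with convex domain is *strongly quasiconvex with modulus $\gamma>0$* if

$$g((1-\lambda)x+\lambda y)\le\max\{g(x),g(y)\}-\frac\gamma2\lambda(1-\lambda)\|x-y\|^2\tag{1}$$

for all $x,y\in\operatorname{dom}g$ and $\lambda\in[0,1]$.

**Definition 1.** A *defining function* of $\Omega$ is a strongly quasiconvex function $g:\mathbb R^n\to\mathbb R$ with $[g\le0]=\Omega$.

Finite maxima preserve strong quasiconvexity, continuity and local Hölder continuity. Hence nothing is lost by considering a single constraint in (P).

The empty set and singletons have quadratic defining functions. An unbounded closed convex set has none. Indeed, it contains a ray $\{x+te:t\ge0\}$ with $e\in\mathbb S$, and (1) would give $g(x+e)\le-\frac\gamma2(t-1)$ for every $t>1$. We therefore assume from now on that

$$\Omega\text{ is compact and convex, with diameter }D>0 .$$

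Given $\beta,\gamma>0$ and $K\subset\mathbb R^n$, the *strong subdifferential* $\partial^K_{\beta,\gamma}h(\bar x)$ of a proper function $h$ at $\bar x\in K\cap\operatorname{dom}h$ is the set of vectors $\xi$ such that

$$\max\{h(y),h(\bar x)\}\ge h(\bar x)+\frac\lambda\beta\langle\xi,y-\bar x\rangle+\frac\lambda2\Big(\gamma-\frac\lambda\beta-\lambda\gamma\Big)\|y-\bar x\|^2\tag{2}$$

for all $y\in K$ and $\lambda\in[0,1]$ (see [7]). Dividing by $\lambda$ and letting $\lambda\to0^+$, we see that such a vector satisfies

$$\langle\xi,y-\bar x\rangle\le-\frac{\beta\gamma}2\|y-\bar x\|^2\qquad\text{whenever }y\in K\text{ and }h(y)\le h(\bar x).\tag{3}$$

## 3 Properties of the Cap Integral

For $u\in\mathbb S$, let $\sigma(u):=\max_{w\in\Omega}\langle u,w\rangle$, and fix a maximizer $x_u$.

**Definition 2.** For $r\ge0$, let $C_u(r):=\{w\in\Omega:\langle u,w\rangle\ge\sigma(u)-r\}$ and $d_u(r):=\operatorname{diam}C_u(r)$. The *cap integral* of $\Omega$ is $J(u):=\int_0^Dd_u(r)^2r^{-1}dr\in[0,+\infty]$. For $s,\delta>0$ we also set

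$$\rho_u(s):=\sup_{r\ge0}\frac{d_u(r)^2}{r+s},\qquad\Theta_u(\delta):=\int_0^\delta\rho_u(s)\,ds,\qquad\Theta(\delta):=\sup_{u\in\mathbb S}\Theta_u(\delta).$$

### 3.1 Basic estimates

The function $d_u$ is nondecreasing and equals $D$ on $[D,+\infty)$. The function $\rho_u$ is finite and nonincreasing, while $s\mapsto s\rho_u(s)$ is nondecreasing. Moreover,

$$\rho_u(D)\ge D/2\qquad\text{and}\qquad d_u(r)^2\le2r\rho_u(r)\le2\Theta_u(r),\quad\forall\,r>0.\tag{4}$$

**Lemma 1.** *Let $u,v\in\mathbb S$ and $r,\delta,\eta>0$. Then $|d_u(r)-d_v(r)|\le D^2\|u-v\|/r$, and*

$$\frac12\int_0^\delta\frac{d_u(t)^2}t\,dt\le\Theta_u(\delta)\le\int_0^\eta\frac{d_u(t)^2}t\,dt+\frac{\delta D^2}\eta.\tag{5}$$

*Proof.* If $w\in C_v(r)$, then $\langle u,x_u-w\rangle\le r+D\|u-v\|$. Thus $C_v(r)\subset C_u(\kappa r)$ with $\kappa:=1+D\|u-v\|/r$. The homothety with center $x_u$ and ratio $1/\kappa$ maps $C_u(\kappa r)$ into $C_u(r)$. Hence $d_v(r)\le\kappa d_u(r)$, and the first claim follows by symmetry.

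The left inequality in (5) comes from (4). For the right one, note that for all $r\ge0$,

$$\frac{d_u(r)^2}{r+s}=\int_{r+s}^\infty\frac{d_u(r)^2}{t^2}\,dt\le\int_s^\infty\frac{d_u(t)^2}{t^2}\,dt .$$

Taking the supremum over $r$ and integrating in $s$, we get $\Theta_u(\delta)\le\int_0^\infty\min\{t,\delta\}\,d_u(t)^2t^{-2}dt$. It remains to split this integral at $\eta$. ∎

**Proposition 1.** *The following assertions hold.*

*(a) $J$ is bounded if and only if $\Theta(\delta)<+\infty$ for some, equivalently every, $\delta>0$.*

*(b) $J$ is finite and continuous if and only if $\sup_u\int_0^\eta d_u(r)^2r^{-1}dr\to0$ as $\eta\to0^+$, and if and only if $\Theta(\delta)\to0$ as $\delta\to0^+$.*

*Proof.* Part (a) follows from (5) and $d_u\le D$.

By Lemma 1, the functions $u\mapsto\int_\eta^Dd_u(r)^2r^{-1}dr$ are continuous on $\mathbb S$, and they increase to $J$ as $\eta\to0^+$. By Dini's theorem, the limit is finite and continuous exactly when the convergence is uniform. This is the first equivalence in (b). The second follows from (5) with $\eta=\sqrt\delta$. ∎

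### 3.2 Relation with other measures of rotundity

The conditions on $J$ can be read as stability properties of linear optimization over $\Omega$. Set

$$X(v):=\operatorname{argmax}_\Omega\langle v,\cdot\rangle,\qquad\mu_u(t):=\operatorname{diam}\bigcup_{\|v-u\|\le t}X(v).$$

**Lemma 2.** *For all $u\in\mathbb S$ and $r,t>0$,*

$$\mu_u(t)\le d_u(t\mu_u(t))\le d_u(tD),\qquad d_u(r)\le2\mu_u(t)+2r/t.\tag{6}$$

*If $\Omega$ is a planar convex body and $t\le1/2$, then*

$$\tfrac12\nu_u(t)\le\mu_u(t)\le\nu_u(2t).\tag{7}$$

*Proof.* If $x\in X(v)$ and $\|v-u\|\le t$, then $\langle u,x_u-x\rangle\le\langle u-v,x_u-x\rangle\le t\mu_u(t)$. So $x\in C_u(t\mu_u(t))$, which proves the first part of (6).

Next, let $w\in C_u(r)\setminus\{x_u\}$. Put $v:=u+t(w-x_u)/\|w-x_u\|$ and take $x\in X(v)$. Then

$$t\|w-x_u\|-r\le\langle v,w-x_u\rangle\le\langle v,x-x_u\rangle\le\langle v-u,x-x_u\rangle\le t\mu_u(t),$$

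which proves the second part.

In the plane, let $0<\tau\le1$. The vectors of $u+(\sin\tau)\mathbb B$ have exactly the directions at angle at most $\tau$ from $u$. The corresponding maximizers form a boundary arc of length $\nu_u(\tau)$, whose tangents make an angle at most $\tau$ with $u^\perp$. Hence $\nu_u(\tau)\cos\tau\le\mu_u(\sin\tau)\le\nu_u(\tau)$. Since $\sin t\le t\le\sin2t$, we obtain (7). ∎

**Proposition 2.** *$J$ is bounded if and only if $\sup_u\int_0^1\mu_u(t)^2t^{-1}dt<+\infty$. It is finite and continuous if and only if $\sup_u\int_0^\eta\mu_u(t)^2t^{-1}dt\to0$ as $\eta\to0^+$. For planar convex bodies, both statements also hold with $\nu_u$ in place of $\mu_u$.*

*Proof.* Using (6), with $t=\sqrt r$ in its second part, we find

$$\int_0^\eta\frac{\mu_u(t)^2}t\,dt\le\int_0^{\eta D}\frac{d_u(r)^2}r\,dr,\qquad\int_0^{\eta^2}\frac{d_u(r)^2}r\,dr\le16\int_0^\eta\frac{\mu_u(t)^2}t\,dt+8\eta^2 .$$

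Now apply Proposition 1 and (7). ∎

The planar integral $\int_0^1\nu_u(t)^2t^{-1}dt$ is a Wolff potential [6] of the length measure. We will not need any potential theory.

**Proposition 3.** *For $0<\alpha\le1$, the following are equivalent.*

*(a) $\Omega$ is uniformly convex of power type $2/\alpha$.*

*(b) There is $C>0$ with $d_u(r)^2\le Cr^\alpha$ for all $u\in\mathbb S$ and $r\ge0$.*

*(c) There is $C'>0$ with $\Theta(\delta)\le C'\delta^\alpha$ for $0<\delta\le D$.*

*Proof.* Assume (a), and let $x,y\in C_u(r)$ have midpoint $z$. Since $z\in C_u(r)$ and $z+c\|x-y\|^{2/\alpha}u\in\Omega$, we get $c\|x-y\|^{2/\alpha}\le r$. This gives (b).

Assume (b), and let $x,y\in\Omega$ have midpoint $z$. Both points lie in $C_u(2r)$ for $r:=\sigma(u)-\langle u,z\rangle$. Thus $\sigma(u)-\langle u,z\rangle\ge\frac12C^{-1/\alpha}\|x-y\|^{2/\alpha}$ for every $u$, which is (a).

Finally, (b) gives $\rho_u(s)\le Cs^{\alpha-1}$ and hence (c), while (c) gives (b) by (4). ∎

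## 4 Defining Functions of a Convex Set

We begin with the obstruction. Its proof sums (1) over a fine subdivision, as Hadjisavvas and Lara do along a segment in [5, Theorem 4]. Here the sum runs over parallel hyperplanes, and a new chord is chosen at each step.

**Proposition 4.** *Let $g:\mathbb R^n\to\mathbb R\cup\{+\infty\}$ be strongly quasiconvex with modulus $\gamma$, and suppose that the closure of $[g\le0]$ is $\Omega$. Then, for all $u\in\mathbb S$ and $\delta>0$,*

$$g(y)\ge\frac\gamma8\,\Theta_u(\delta)\qquad\text{whenever }\langle u,y\rangle=\sigma(u)+\delta.\tag{8}$$

*In particular, if $g$ is finite on a neighborhood of $\Omega$, then $J$ is bounded.*

*Proof.* For $s>0$, let $H_s:=\{y:\langle u,y\rangle=\sigma(u)+s\}$ and $m(s):=\inf_{H_s}g\in[0,+\infty]$. Fix $q\in(0,1)$.

Take $y\in H_s\cap\operatorname{dom}g$ and $w\in[g\le0]$, and put $\lambda:=(1-q)s/\langle u,y-w\rangle$. Since $\langle u,y-w\rangle\ge s$, we have $1-\lambda\ge q$. The point $(1-\lambda)y+\lambda w$ lies in $H_{qs}$, and $g(w)\le0<g(y)$. So (1) yields

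$$g(y)\ge m(qs)+\frac\gamma2\,q(1-q)s\,\frac{\|y-w\|^2}{\langle u,y-w\rangle}.$$

The right-hand side is continuous in $w\in\Omega$, so this holds for every $w\in\Omega$.

Given $r\ge0$, the triangle inequality provides $w\in C_u(r)$ with $\|y-w\|\ge d_u(r)/2$. This point satisfies $\langle u,y-w\rangle\le r+s$. Taking the supremum over $r$ and the infimum over $y$, we obtain

$$m(s)\ge m(qs)+\frac\gamma8\,q(1-q)s\,\rho_u(s)\ge m(qs)+\frac\gamma8\,q^2\int_{qs}^s\rho_u(t)\,dt .$$

The last step uses $\rho_u(t)\le s\rho_u(s)/t\le\rho_u(s)/q$ on $[qs,s]$. The estimate is trivial if $H_s$ misses $\operatorname{dom}g$.

Applying it with $s=\delta,q\delta,q^2\delta,\dots$ and using $m\ge0$, we get $m(\delta)\ge\frac\gamma8q^2\Theta_u(\delta)$. Letting $q\to1$ proves (8).

For the last assertion, cover $\Omega+\delta\mathbb B$, for a small $\delta>0$, by finitely many cubes contained in $\operatorname{dom}g$. On each cube, $g$ is bounded above by its largest value at a vertex. Then (8) at $y=x_u+\delta u$ gives $\Theta(\delta)<+\infty$, and Proposition 1 applies. ∎

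For the converse we use the standard lifting of $\mathbb R^n$ to a paraboloid. We build one function for each direction $u$, depending only on $a=\langle u,y-x_u\rangle$ and $b=\|y-x_u\|^2$. The next lemma provides the required function of two variables.

**Lemma 3.** *Let $L>0$, and let $\omega:\mathbb R_+\to\mathbb R_+$ be continuous and concave, with $\omega(0)=0$ and $\omega(r')-\omega(r)\ge(r'-r)/L$ for $r'\ge r$. Suppose that $\Phi(\delta):=\int_0^\delta\omega(s)s^{-1}ds$ is finite. Then there is $G:\mathbb R\times\mathbb R_+\to\mathbb R$ such that:*

*(a) $G(0,0)=0$, and $G(a,b)\le0$ if and only if $a\le0$ and $b\le\omega(-a)$;*

*(b) $G(a,b)^+\ge(a+\omega^{-1}(b))^+/L$;*

*(c) $G$ is quasiconvex;*

*(d) $G(a,b')\ge G(a,b)+b'-b$ whenever $b'\ge b$;*

*(e) $|G(a,b)-G(a',b')|\le3\,\Phi(|a-a'|+L|b-b'|)$.*

*Proof.* The inverse $\psi:=\omega^{-1}$ is convex, increasing and $L$-Lipschitz on $\mathbb R_+$. Put $k(\delta):=\delta/\omega(\delta)$ for $\delta>0$, and $k(0):=0$. Then $k$ is nondecreasing and $k\le L$. Since $\Phi'=1/k$ on $(0,+\infty)$, the function $\Phi$ is a concave increasing bijection of $\mathbb R_+$, and $\Phi(\delta)\ge\omega(\delta)\ge\delta/L$.

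For $\delta,b\ge0$, define $M_\delta(b):=\max\{\psi(b),k(\delta)b\}$. We claim that, for $\delta\le\delta'$ and $b\le b'$,

$$0\le M_{\delta'}(b)-M_\delta(b)\le\delta'-\delta,\tag{9}$$

$$k(\delta)(b'-b)\le M_\delta(b')-M_\delta(b)\le L(b'-b).\tag{10}$$

For (9) we may assume $b>0$. As $\psi(b)=k(\psi(b))\,b$, we have $M_\delta(b)=\psi(b)$ for $\delta\le\psi(b)$, and $M_\delta(b)=\delta b/\omega(\delta)$ for $\delta\ge\psi(b)$. So it suffices to treat $\psi(b)\le\delta\le\delta'$. In that case the difference is nonnegative and at most $(\delta'-\delta)b/\omega(\delta)\le\delta'-\delta$.

For (10), observe that $M_\delta$ is convex, $L$-Lipschitz and vanishes at $0$. Hence, for $b'>0$, we have $M_\delta(b')-M_\delta(b)\ge(1-b/b')M_\delta(b')\ge k(\delta)(b'-b)$.

By (9), the difference quotients of $\delta\mapsto2\delta-M_\delta(b)$ lie in $[1,2]$. We may therefore define

$$F(a,b):=\min\{\delta\ge0:a+M_\delta(b)\le2\delta\},$$

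and for $\delta\ge0$ we have

$$F(a,b)\le\delta\iff a+M_\delta(b)\le2\delta.\tag{11}$$

If $a+\psi(b)\le0$, then $F(a,b)=0$. If $a+\psi(b)\ge0$, then $\delta=F(a,b)$ satisfies $a+M_\delta(b)=2\delta$.

Now set $G(a,b):=2\Phi(F(a,b))-\big(\omega((-a)^+)-b\big)^+$, that is,

$$G(a,b)=\begin{cases}b-\omega(-a),&\text{if }a+\psi(b)\le0,\\[2pt]2\Phi(F(a,b)),&\text{if }a+\psi(b)\ge0.\end{cases}\tag{12}$$

*(a) and (b).* In the first case of (12), $G\le0$. In the second, $G\ge2F/L\ge(a+\psi(b))/L$. Both assertions follow.

*(c).* For $t\le0$, the set $[G\le t]=\{(a,b):a\le0,\ 0\le b\le\omega(-a)+t\}$ is convex. For $t>0$, write $t=2\Phi(\delta)$. Then $[G\le t]=[F\le\delta]$, which is convex by (11).

*(d).* Let $b<b'$. Splitting $[b,b']$ if necessary, we may assume that $(a,b)$ and $(a,b')$ fall in the same case of (12). In the first case (d) is an equality. In the second, put $\delta:=F(a,b)$ and $\delta':=F(a,b')$. Then $\delta\le\delta'$ and $\delta'>0$, and (9) and (10) give

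$$2\delta'=a+M_{\delta'}(b')\ge a+M_\delta(b)+k(\delta')(b'-b)=2\delta+k(\delta')(b'-b).$$

Consequently,

$$b'-b\le\frac{2(\delta'-\delta)}{k(\delta')}\le2\int_\delta^{\delta'}\frac{ds}{k(s)}=G(a,b')-G(a,b).$$

*(e).* Put $\varepsilon:=|a-a'|+L|b-b'|$ and $\delta:=F(a,b)$. By (9) and (10),

$$a'+M_{\delta+\varepsilon}(b')\le a+M_\delta(b)+2\varepsilon\le2(\delta+\varepsilon).$$

By (11) and symmetry, $|F(a,b)-F(a',b')|\le\varepsilon$. Both $\Phi$ and $\omega$ are increasing and subadditive. Hence the first term in the definition of $G$ changes by at most $2\Phi(\varepsilon)$. The second changes by at most $\omega(|a-a'|)+|b-b'|\le\omega(\varepsilon)\le\Phi(\varepsilon)$. ∎

**Proposition 5.** *Suppose that $J$ is bounded, and let $\gamma>0$. Then $\Omega$ has a lower semicontinuous (lsc) defining function $g$ with modulus $\gamma$ such that, for every $\tau\ge0$,*

$$|g(x)-g(y)|\le\gamma\Big(15+\frac{12\tau}D\Big)\Theta(\|x-y\|)\tag{13}$$

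*whenever $x,y\in\Omega+\tau\mathbb B$ and $0<\|x-y\|\le D$.*

*Proof.* By Proposition 1, $\Theta(D)<+\infty$. For $u\in\mathbb S$ and $r\ge0$, set

$$\omega_u(r):=\inf_{0<s\le D}\rho_u(s)(r+s).$$

This is an infimum of affine functions whose slopes are at least $D/2$, by (4). The definition of $\rho_u$ and the choice $s=r$ give

$$d_u(r)^2\le\omega_u(r)\quad(r\ge0),\qquad\omega_u(r)\le2r\rho_u(r)\le2\Theta_u(r)\quad(0<r\le D).\tag{14}$$

For fixed $u$, we have $\Theta_u(r)\to0$ as $r\to0^+$. Thus $\omega_u$ satisfies the hypotheses of Lemma 3 with $L=2/D$, and the associated function $\Phi_u$ is at most $2\Theta$ on $(0,D]$. Let $G_u$ be given by that lemma, and define

$$g_u(y):=G_u\big(\langle u,y-x_u\rangle,\|y-x_u\|^2\big),\qquad g:=\frac\gamma2\,\sup_{u\in\mathbb S}g_u .$$

*Finiteness and (13).* Denote the two arguments of $G_u$ by $a(y)$ and $b(y)$. For $x,y\in\Omega+\tau\mathbb B$,

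$$|a(x)-a(y)|+L|b(x)-b(y)|\le\kappa\|x-y\|,\qquad\kappa:=5+4\tau/D .$$

By Lemma 3(e), each $g_u$ is continuous. Since $\Phi_u$ is concave, we also get

$$|g_u(x)-g_u(y)|\le3\kappa\,\Phi_u(\|x-y\|)\le6\kappa\,\Theta(\|x-y\|)\qquad\text{if }0<\|x-y\|\le D .$$

As $g_u(x_u)=0$, subdividing the segment $[x_u,y]$ shows that the functions $g_u$ are uniformly bounded on $\Omega+\tau\mathbb B$. Hence $g$ is finite and lsc, and it satisfies (13).

*Strong quasiconvexity.* For $z=(1-\lambda)x+\lambda y$, we have $a(z)=(1-\lambda)a(x)+\lambda a(y)$ and

$$b(z)+\lambda(1-\lambda)\|x-y\|^2=(1-\lambda)b(x)+\lambda b(y).$$

Parts (d) and (c) of Lemma 3 then give

$$g_u(z)+\lambda(1-\lambda)\|x-y\|^2\le\max\{g_u(x),g_u(y)\}.$$

Taking suprema and multiplying by $\gamma/2$, we obtain (1).

*The sublevel set.* Let $y\in\Omega$ and $u\in\mathbb S$. Then $r:=-a(y)\ge0$, and both $y$ and $x_u$ lie in $C_u(r)$. By (14), $b(y)\le\omega_u(r)$, so $g_u(y)\le0$. If $y\notin\Omega$, separation provides $u\in\mathbb S$ with $a(y)>0$, so $g_u(y)>0$. Therefore $[g\le0]=\Omega$. ∎

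We can now state the main results.

**Theorem 1.** *Let $\Omega\subset\mathbb R^n$ be a compact convex set with more than one point.*

*(a) $\Omega$ has a defining function if and only if $J$ is bounded. The function can then be chosen lsc.*

*(b) $\Omega$ has a continuous defining function if and only if $J$ is finite and continuous.*

*(c) For $0<\alpha\le1$, $\Omega$ has a locally $\alpha$-Hölder defining function if and only if it is uniformly convex of power type $2/\alpha$.*

The quantitative form uses the modulus of continuity

$$\operatorname{osc}(g,\delta):=\sup\{|g(x)-g(y)|:x,y\in\Omega+D\mathbb B,\ \|x-y\|\le\delta\}.$$

**Theorem 2.** *Suppose that $J$ is bounded, and let $\gamma>0$. Every defining function $g$ with modulus $\gamma$ satisfies*

$$\operatorname{osc}(g,\delta)\ge\frac\gamma8\,\Theta(\delta),\qquad\forall\,\delta\in(0,D],$$

*and there is one that satisfies*

$$\operatorname{osc}(g,\delta)\le27\gamma\,\Theta(\delta),\qquad\forall\,\delta\in(0,D].$$

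*Proof of Theorems 1 and 2.* Theorem 1(a) follows from Propositions 4 and 5. Since $g(x_u)\le0$, inequality (8) gives $g(x_u+\delta u)-g(x_u)\ge\frac\gamma8\Theta_u(\delta)$, which yields the lower bound in Theorem 2. The upper bound is (13) with $\tau=D$.

If a defining function is continuous, the lower bound forces $\Theta(\delta)\to0$. If it is locally $\alpha$-Hölder, the lower bound forces $\Theta(\delta)\le C'\delta^\alpha$ on $(0,D]$. Conversely, each of these conditions makes $J$ bounded, and (13) gives the corresponding regularity on every bounded set. Propositions 1(b) and 3 now give Theorem 1(b) and (c). ∎

**Remark 1.**

(a) The constant $1/8$ is optimal. For $\Omega=\mathbb B$ and $n\ge2$, we have $d_u(r)^2=8r-4r^2$ on $[0,1]$, so $\Theta(\delta)=8\delta+o(\delta)$. The function $\|x\|^2-1$ has modulus $2$ and equals $2\delta+\delta^2$ at $(1+\delta)u$, so (8) is asymptotically an equality. Here optimality refers to (8); we have not optimized the constants of Theorem 2.

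(b) Some finiteness assumption is needed. Every compact convex $\Omega$ is a sublevel set of the function equal to $\|x\|^2$ on $\Omega$ and to $+\infty$ elsewhere. By Proposition 4, finiteness near $\Omega$ is already as restrictive as finiteness everywhere.

(c) If $\Omega$ is an intersection of balls with radius $R$ and centers $c$, then $\sup_c\|x-c\|^2-R^2$ is a strongly convex defining function. So, among finite constraints, every feasible set gained by passing from strong convexity to strong quasiconvexity requires a constraint that is not locally Lipschitz.

The following examples separate the classes in Theorem 1.

**Example 1** (Every Hölder exponent occurs). Let $\Omega$ be the unit ball of the $\ell_p$ norm, with $2\le p<\infty$ and $n\ge2$. By Clarkson's inequality [2], it is uniformly convex of power type $p$. For $0<r<1$, the cap $C_{e_1}(r)$ contains $(1-r)e_1\pm r^{1/p}e_2$, so $d_{e_1}(r)\ge2r^{1/p}$. Hence the best Hölder exponent of a defining function is exactly $2/p$.

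**Example 2** (The critical flatness). Let $p>0$ and $\varphi(s):=\exp(-|s|^{-p})$, with $\varphi(0):=0$. Let $\Omega$ be a planar convex body whose boundary is $C^2$, agrees with the graph of $\varphi$ near the origin, and has positive curvature at every other point.

For $u=(0,-1)$ and small $r$, we have $d_u(r)\ge2(\log\frac1r)^{-1/p}$. If $p\ge2$, then $J(u)=+\infty$, and $\Omega$ has no defining function.

Now let $p<2$. On a small interval $[0,s_0]$, the derivative $\varphi'$ is convex, vanishes at $0$ and dominates $\varphi$. So $\varphi'(s+\ell)-\varphi'(s)\ge\varphi(\ell)$ whenever $[s,s+\ell]\subset[0,s_0]$. Consider a boundary arc along which the normal turns by at most $2t$. Its part on the graph over $[0,s_0]$ projects onto an interval whose length $\ell$ satisfies $\varphi(\ell)=O(t)$. The same holds over $[-s_0,0]$, and the rest of the arc has length $O(t)$.

Thus $\nu_u(t)=O((\log\frac1t)^{-1/p})$ uniformly in $u$. Since $2/p>1$, Proposition 2 and Theorem 1 provide a continuous defining function.

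**Example 3** (A feasible set that forces discontinuity). Parametrize the circle by the angle. For $k\ge1$, let $\varepsilon_k:=\exp(-4^k)\le2^{-k-3}$, and spread a mass $2^{-k}$ uniformly over $I_k:=[2^{-k}-\varepsilon_k,2^{-k}+\varepsilon_k]$. Add the antipodal copy of this measure, and let $\Omega$ be a convex body with the resulting length measure $\nu$.

Fix an angle $\theta$. At most one index $j$ satisfies $|\theta-2^{-j}|<2^{-j-2}$. Any other $I_k$ that meets $[\theta-t,\theta+t]$ has $2^{-k}\le8t$, so these intervals have total mass at most $16t$. The interval $I_j$ contributes at most $2^{-j}\min\{1,t/\varepsilon_j\}$, and

$$\int_0^14^{-j}\min\{1,t/\varepsilon_j\}^2\,\frac{dt}t=4^{-j}\Big(\frac12+4^j\Big)\le2 .$$

The antipodal copy is treated in the same way. By Proposition 2, $J$ is bounded.

On the other hand, if $u$ has angle $2^{-k}$, then $\int_{\varepsilon_k}^{\sqrt{\varepsilon_k}}\nu_u(t)^2t^{-1}dt\ge1/2$. So $J$ is not continuous. Hence $\Omega$ has an lsc defining function but no continuous one.

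The intervals $[\varepsilon_k,\sqrt{\varepsilon_k}]$ are disjoint, so $\int_0^1\sup_u\nu_u(t)^2\,t^{-1}dt=+\infty$. Thus the supremum over directions in our criterion cannot be moved inside the integral.

## 5 Consequences for Mathematical Programming

### 5.1 Growth, genericity and extension

By [11, Theorem 6], a KKT point with a positive multiplier on a strong subgradient has quadratic growth of the linearized objective on $\Omega$. The next result gives the growth that holds at every normal, with no multiplier.

**Corollary 1.** *Let $g$ be a defining function of $\Omega$ with modulus $\gamma$. Let $\bar x\in\Omega$, $u\in N(\Omega,\bar x)\cap\mathbb S$ and $\delta>0$. Then*

$$\langle u,\bar x-y\rangle\ge\delta\exp\Big(-\frac{8\,g(\bar x+\delta u)}{\gamma\|y-\bar x\|^2}\Big),\qquad\forall\,y\in\Omega\setminus\{\bar x\}.$$

*In particular, $\Omega$ is a strictly convex body, even if $g$ is discontinuous.*

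*Proof.* Put $r:=\langle u,\bar x-y\rangle$. Then $\rho_u(s)\ge\|y-\bar x\|^2/(r+s)$. By (8), $r>0$ and $g(\bar x+\delta u)\ge\frac\gamma8\|y-\bar x\|^2\log(1+\delta/r)$, which gives the inequality. Every supporting hyperplane therefore meets $\Omega$ in a single point. ∎

By Example 2, the exponent $2$ of $\|y-\bar x\|$ cannot be lowered. Strict convexity is far from sufficient. In the sense of Baire category, most convex bodies are strictly convex [9], and yet the following holds.

**Corollary 2.** *For $n\ge2$, the convex bodies that have a defining function form a meager set for the Hausdorff metric.*

*Proof.* Each such body belongs, for some $N\in\mathbb N$, to the family $\mathcal A_N$ of bodies with $\sup_u\int_0^1d_u(r)^2r^{-1}dr\le N$. Let $\Omega_k\in\mathcal A_N$ converge to $\Omega$. For $r>0$, every point of $C_u(r)$ is a limit of points in the caps of depth $2r$ of the bodies $\Omega_k$. Fatou's lemma gives $\int_0^{1/2}d_u(r)^2r^{-1}dr\le N$ for all $u$, so $\Omega$ is not a polytope. Since polytopes are dense, $\mathcal A_N$ is nowhere dense. ∎

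De Bernardi and Veselý [3] relate the extension of quasiconvex functions to the rotundity of their domain. For strongly quasiconvex functions, the cap integral plays this role.

**Corollary 3.** *Let $\Omega$ be a convex body. Every strongly quasiconvex $h:\Omega\to\mathbb R$ that is bounded above extends to a real-valued strongly quasiconvex function on $\mathbb R^n$ if and only if $J$ is bounded. In that case the modulus can be preserved.*

*Proof.* Suppose that $J$ is bounded, and let $g$ be an lsc defining function with the same modulus as $h$. Put $M:=\sup_\Omega h-\min_\Omega g$, and extend $h$ by $g+M$ outside $\Omega$. Then $h\le g+M$ everywhere. If $x$ and $y$ are not both in $\Omega$, then $\max\{h(x),h(y)\}=\max\{g(x),g(y)\}+M$. Hence (1) for $g$ implies (1) for the extension.

Conversely, let $M:=\max_\Omega\|x\|^2$. Define $h(x):=\|x\|^2-M$ on the interior of $\Omega$ and $h(x):=\|x\|^2+1$ on its boundary. The function equal to $1$ on the boundary and to $0$ inside is convex on $\Omega$, so $h$ is strongly convex. If $\tilde h$ is a finite strongly quasiconvex extension, then the convex set $[\tilde h\le0]$ contains $\operatorname{int}\Omega$ and misses the boundary. It therefore equals $\operatorname{int}\Omega$, and Proposition 4 applies. ∎

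### 5.2 Strong subgradients on the boundary

We turn to the second question of the introduction. If a constraint $g_j$ of (P) is active at $\bar x\in\Omega$, then $g_j\le g_j(\bar x)$ on $\Omega$. Moreover, the normal cone formula in [11] uses sets $K_j\supset\Omega$. Assertion (a) below covers all such choices.

**Proposition 6.** *Suppose that $J$ is bounded, and let $g$ be the function of Proposition 5, with modulus $\gamma$. For $\bar x\in\Omega$ and $u\in\mathbb S$, the following are equivalent.*

*(a) There are $K\supset\Omega$, $\beta,\gamma'>0$ and a proper function $h$ with $h\le h(\bar x)<+\infty$ on $\Omega$, such that $\partial^K_{\beta,\gamma'}h(\bar x)$ meets $\mathbb R_+u$.*

*(b) $u\in N(\Omega,\bar x)$ and $R_u:=\sup_{r>0}d_u(r)^2/r<+\infty$.*

*(c) $g(\bar x)=0$, and there is $\gamma'>0$ such that $\frac14\beta\gamma D\,u\in\partial^{\mathbb R^n}_{\beta,\gamma'}g(\bar x)$ for every $\beta>0$.*

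*Proof.* (a)⇒(b). Let $tu$ be a strong subgradient, with $t\ge0$. By (3), $t\langle u,\bar x-y\rangle\ge\frac12\beta\gamma'\|y-\bar x\|^2$ on $\Omega$. As $D>0$, we have $t>0$. Hence $u\in N(\Omega,\bar x)$ and $d_u(r)^2\le8tr/(\beta\gamma')$.

(b)⇒(c). Since $d_u(0)=0$, we have $\bar x=x_u$, and so $g(\bar x)=0$. From $\rho_u\le R_u$ we get $\omega_u(r)\le R_ur$, that is, $\omega_u^{-1}(b)\ge b/R_u$. Lemma 3(b) yields

$$\max\{g(y),0\}\ge\frac{\gamma D}4\Big(\langle u,y-\bar x\rangle+\frac{\|y-\bar x\|^2}{R_u}\Big)^+,\qquad\forall\,y\in\mathbb R^n .$$

For $\xi=\frac14\beta\gamma D\,u$ and $\gamma'=\gamma D/(2R_u)$, the right-hand side dominates that of (2), written with $\gamma'$, for all $\lambda\in[0,1]$.

(c)⇒(a). Take $h=g$. ∎

Thus the single function $g$ produces every strong subgradient direction that any description of $\Omega$ can produce. If $\Omega$ has a locally Lipschitz defining function, Theorem 1(c) and Proposition 3 show that every unit normal is such a direction. Just below Lipschitz regularity, this fails almost everywhere.

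**Theorem 3.** *There is a convex body $\Omega\subset\mathbb R^2$ with the following properties.*

*(a) It has a defining function that is locally $\alpha$-Hölder for every $\alpha\in(0,1)$.*

*(b) For almost every boundary point $\bar x$, with respect to length,*

$$\partial^K_{\beta,\gamma}h(\bar x)=\emptyset$$

*for all $\beta,\gamma>0$, all $K\supset\Omega$ and all proper $h$ with $h\le h(\bar x)<+\infty$ on $\Omega$.*

*Proof.* Let $\nu^0$ be the law of $\sum_{k\ge1}Y_k2^{-k}$, where the digits $Y_k\in\{0,1\}$ are independent and equal $0$ with probability $p_k:=\frac12+\frac1{4\sqrt k}$. Since $\sum_k(p_k-\frac12)^2=+\infty$, Kakutani's theorem [8] shows that $\nu^0$ is singular with respect to Lebesgue measure.

Each string of $k$ initial digits has probability at most

$$2^{-k}\prod_{j\le k}\Big(1+\frac1{2\sqrt j}\Big)\le2^{-k}e^{\sqrt k}.$$

Hence, for each $\alpha<1$, intervals of length $t$ have mass $O(t^\alpha)$, uniformly. Let $\nu$ be the sum of the images of $\nu^0$ under the two maps $s\mapsto\pm(\cos\pi s,\sin\pi s)$. Let $\Omega$ be a convex body with length measure $\nu$.

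(a) By (7) and (6), with $t=\sqrt r$, we have $d_u(r)^2=O(r^\alpha)$ uniformly in $u$, for every $\alpha<1$. By Proposition 3 and (13), the function of Proposition 5 is locally $\alpha$-Hölder for all these $\alpha$.

(b) Let $Z:=\{u\in\mathbb S:R_u<+\infty\}$, which is a Borel set by Lemma 1. For $u\in Z$, (6) gives $\mu_u(t)^2\le R_u\,t\,\mu_u(t)$. By (7), $\nu_u(t)\le2R_ut$ for small $t$.

On the other hand, since $\nu$ is singular, $\nu_u(t)/t\to+\infty$ as $t\to0^+$ for $\nu$-almost every $u$ [15, Theorem 7.15]. Therefore $\nu(Z)=0$. This means that almost every boundary point has no outer normal in $Z$, and Proposition 6 concludes the proof. ∎

Each point in Theorem 3(b) is the unique minimizer of a linear function over $\Omega$. At such a point, the Fritz John condition of [11] with $\gamma_j>0$ and $K_j\supset\Omega$ cannot have a positive constraint multiplier, however the constraints are written.

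**Remark 2.** Property (P3) of [11], quoted there from [7, Corollary 38], asserts that an lsc strongly quasiconvex function with modulus $\gamma$ has $\partial^K_{\beta,\gamma}h(x)\neq\emptyset$ throughout $K\cap\operatorname{dom}h$. The defining function in Theorem 3(a) contradicts this, and so does a continuous defining function in Example 1, with $p>2$ and $\bar x=e_1$.

At the boundary of the domain, a failure can be checked by hand. Let $h(x)=\|x\|^2-\sqrt{x_1}$ on $K=\mathbb R_+\times\mathbb R$, which is strongly convex, and let $\bar x=(0,1)$. Then $h\le h(\bar x)$ at $(0,0)$ and at $(9s^2,1+s)$ for small $s>0$. By (3), a strong subgradient would satisfy $\xi_2\ge\beta\gamma/2$ and $9s\xi_1+\xi_2\le0$ for all such $s$, which is impossible.

Theorem 3 shows that the statement is not restored by assuming finiteness and Hölder continuity, or by changing the positive parameters $\beta$ and $\gamma$. The proofs of the theorems in [11] do not invoke (P3).

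## 6 Conclusions

One geometric function, the cap integral, decides whether a convex set can be described by finite or by continuous strongly quasiconvex constraints. The related quantity $\Theta$ gives the best regularity of such a description. Strong subgradients can represent only those normals at which the set has quadratic growth, and such normals may be absent from almost the whole boundary.

We leave two questions open. The first is to find the corresponding criterion when the square in (1) is replaced by a general modulus of uniform quasiconvexity. The second is whether Corollary 3 has a continuous version, with continuity of $J$ in place of boundedness.
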